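\documentclass[journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\opt}{{i^\dagger}}
\allowdisplaybreaks

\begin{document}

\title{No Detection Needed: A Short Proof of Logarithmic Regret for Cost-Aware Bandits with Improving Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A crowdsensing platform spends a budget $B$ on workers whose costs are unknown and whose quality rises with practice until it levels off. Huang, Liu and Xu proposed the algorithm CATI-UCB for this problem, and their main theorem bounds its regret by an explicit expression of order $\log B$. We give a short, self-contained proof of logarithmic regret for the same algorithm with the same parameters. It uses Hoeffding's inequality once, and it needs neither a bound on the detection delay nor a tail sum for the stopping time. The explicit inequality is false as printed, so we prove it with three corrections: the logarithmic term is multiplied by an absolute constant, one additive constant is enlarged for small budgets, and the best worker's mean cost must be at least the algorithm's cost floor. Two-worker counterexamples show that none of the three can be omitted. All other terms of the bound are kept, reduced or removed.
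\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}}

\IEEEPARstart{W}{orkers} on a mobile crowdsensing platform get better as they complete tasks. A platform with a limited budget must therefore find the worker who will eventually give the most quality per unit cost, using observations made while the workers are still learning. Huang, Liu and Xu~\cite{huang} model this as a bandit problem in which each mean reward grows linearly and then stays constant. Their algorithm, CATI-UCB, fits a line to each worker's rewards, ranks workers by an optimistic reward-to-cost ratio, and restarts the fit when it detects a change. Their Theorem~1 asserts regret $O(\log B)$ under budget $B$.

The argument in~\cite{huang} is built around the change detector. It imports a confidence bound and a detection guarantee from~\cite{tiucb}, splits the number of selections into three parts by conditioning on timely detection, and sums a series of tail estimates for the random stopping time.

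In this paper we show that timely detection is not needed. The confidence radius of CATI-UCB is wide enough to cover the whole learning phase of the best worker. For any other worker, the fitted line can overshoot the plateau by much only if the worker started far below it, and in that case the worker is dropped early. Of the detector we need only that it stays silent on the plateau.

The inequality printed in~\cite{huang}, restated as~\eqref{eq:printed} below, is false, so we do not prove it verbatim. Our contributions are the following.
\begin{itemize}
\item We prove that CATI-UCB has regret $O(\log B)$, with an explicit bound of the same form that covers every budget $B>1$, every window length and all convergence points (Theorem~\ref{thm:main}). Hoeffding's inequality is the only result quoted in the proof.
\item We show that each place where our statement is weaker than the printed one is forced (Section~\ref{sec:examples}). In particular, no algorithm at all satisfies the printed inequality on every instance.
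\end{itemize}

\section{Related work}

\textbf{Non-stationary Bandits:}
The closest work is~\cite{huang}, from which we take the model, the algorithm and the form of the bound. Its regression and change detector come from TI-UCB~\cite{tiucb}. Rewards that rise with the number of pulls were studied in~\cite{heidari,metelli}, and linear growth in~\cite{amichay}. Fiandri, Metelli and Trov\`o~\cite{fiandri} give upper and lower bounds in terms of the number of pulls that the best arm needs to overtake the others. The best worker's convergence point plays a similar role here. Unlike~\cite{huang,tiucb}, we do not divide the analysis at a successful detection.

\textbf{Bandits with a Budget:}
Logarithmic regret for stationary rewards and random costs is proved in~\cite{ding,bts,xia17,heyden}, and ratios of confidence bounds are used as indices in~\cite{xia17,heyden}. Our Lemma~\ref{lem:wald} is a truncated form of the usual Wald-type regret decomposition; compare \cite[Lemma~2]{bts} and \cite[Lemma~2]{huang}. The scale $c_i\Delta_i/(1+\rho)$ at which we separate two workers also appears in~\cite{bts}. We truncate before taking expectations, which removes the tail sum for the stopping time.

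\textbf{Optimism under Bias:}
Our outline is the standard UCB argument~\cite{auer}, run on a pre-sampled table of rewards~\cite{ls}. That a wide confidence interval can absorb a bounded bias is known from bandits with corruptions~\cite{lykouris}. The step specific to the present problem is Lemma~\ref{lem:overshoot}, which bounds a worker's bias from the fact that the worker is still being selected.

\section{System Model}

\textbf{Reward \& Cost Feedback:}
There are $K\ge2$ workers, and one is selected in each round. The $n$-th selection of worker $i$ yields a reward $X_{i,n}\in[0,1]$ and a cost $Y_{i,n}\in[0,1]$. The pairs $(X_{i,n},Y_{i,n})$ are independent, and we regard all of them as drawn in advance. Their means are $\E Y_{i,n}=c_i>0$ and $\E X_{i,n}=\mu_i^*-d_i(n)$, where
\[
d_i(n)=h_i\,(1-n/\nu_i)_+,\qquad 0\le h_i\le\mu_i^*\le1 .
\]
Here $\mu_i^*$ is the plateau, $h_i$ is the total improvement, and the integer $\nu_i\ge1$ is the convergence point. Comparison with an integral gives
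\begin{equation}\label{eq:deficit}
\sum_{n\ge1}d_i(n)\le\frac{\nu_i\mu_i^*}{2},\qquad
\sum_{n\ge1}d_i(n)^2\le\frac{\nu_i}{3}.
\end{equation}

\textbf{Budget Constraint:}
The run ends with the first round in which the total cost exceeds $B$. As in~\cite{huang}, the reward of that round counts. Let $N_i$ be the total number of selections of worker $i$.

\textbf{Objective:}
Let $R^*(B)$ be the maximum of $\sum_i\sum_{n\le n_i}\E X_{i,n}$ over integers $n_i\ge0$ with $\sum_ic_in_i\le B$. The regret of a policy $\mathcal A$ is
\[
\reg(\mathcal A,B)=R^*(B)-\E\sum_i\sum_{n\le N_i}X_{i,n}.
\]
Let worker $\opt$ attain $\rho=\max_i\mu_i^*/c_i$, and put
\[
\Delta_i=\rho-\mu_i^*/c_i,\qquad g_i=c_i\Delta_i=\rho c_i-\mu_i^*\le\rho .
\]
We assume $\Delta_i>0$ for $i\ne\opt$, since otherwise the bound of~\cite{huang} is undefined. From $\E X_{i,n}\le\rho c_i$ we get
\begin{equation}\label{eq:trivial}
\reg(\mathcal A,B)\le R^*(B)\le\rho B .
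\end{equation}

\section{The CATI-UCB Algorithm}

Fix $B>1$ and an integer window length $\omega\ge2$. The parameters used in \cite[Theorem~1]{huang} and its proof are
\begin{gather*}
L=\ln B,\qquad \epsilon_n=16\sqrt{2L/n},\qquad \eta=0.001,\\
\gamma=2\Bigl(14+\frac{12}{\omega-1}\Bigr)\sqrt{2L/\omega}.
\end{gather*}
The algorithm, denoted $\mathcal C$, first selects each worker once. For each worker it keeps a \emph{record}, which is a block of that worker's most recent observations.

\textbf{Reward Prediction:}
For a sequence $x$, let $\phi_n(x)$ be the value at $n$ of the least-squares line through $(1,x_1),\dots,(n,x_n)$, with $\phi_1(x)=x_1$. For a record of length $n$, let $\bar\mu$ be $\phi_n$ applied to its rewards, and let $\bar c$ be its average cost.

\textbf{Worker Selection:}
In each later round, $\mathcal C$ selects a worker with the largest index
\[
\frac{\bar\mu+\epsilon_n}{\max\{\bar c-\epsilon_n,\eta\}}
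\]
and appends the new observation to that worker's record.

\textbf{Change Detection:}
If the record now has length at least $2\omega$, its last $2\omega$ rewards are split into two consecutive windows of length $\omega$. A least-squares line is fitted to each and evaluated at the worker's next selection. Let $D$ be the difference of the two values. If $|D|>\gamma/2$, the record is \emph{reset} to length one, keeping its latest observation.

\textbf{Remark:}
We apply the padding $\epsilon_n$ once, as the text and the proof in~\cite{huang} do. That paper also describes $D$ as a difference of window averages, and it leaves open whether a reset clears the cost average. Our proof applies to each of these readings.

All three statistics are linear in the observations. We write $\|w\|$ for the Euclidean norm of a vector of weights.

\begin{lemma}\label{lem:weights}
The weights of $\phi_n$ sum to $1$ and satisfy $w_j\ge-2/n$ and $\|w\|^2\le4/n$. The weights of $D$ sum to $0$ and satisfy $\|w\|^2\le60/\omega$.
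\end{lemma}
\begin{proof}
The case $n=1$ is clear. For $n\ge2$, the value of the least-squares line at a point $p$ has weights
\[
w_j=\frac1n+\frac{3(2j-n-1)(2p-n-1)}{n(n^2-1)} .
\]
They sum to $1$, and $n\|w\|^2=1+3(2p-n-1)^2/(n^2-1)$. For $p=n$ this is at most $4$, and $w_j=\frac{6j}{n(n+1)}-\frac2n$. The two disjoint windows of $D$ have $n=\omega$, with $p=n+1$ and $p=2n+1$. There $n\|w\|^2$ is largest at $n=2$, where it equals $10$ and $50$ respectively.
\end{proof}

\section{Regret Analysis}

For $i\ne\opt$, define as in~\cite{huang}
\[
N_{0,i}=\frac{2L}{q_i^2},\qquad
q_i=\min\Bigl\{\frac{\Delta_ic_i^2}{8(\mu_i^*+c_i)},\frac{c_i}{4}\Bigr\}.
\]
The inequality printed in \cite[Theorem~1]{huang} is
\begin{align}
\reg(\mathcal C,B)\le{}&\sum_{i\ne\opt}c_i\Delta_i\,(N_{0,i}+2\omega+\nu_i+G)\nonumber\\
&+\rho+\sum_i\nu_i\mu_i^* ,\label{eq:printed}
\end{align}
where $G\ge0$ collects the stopping-time terms. It depends only on $B$ and a lower bound on the mean costs, and it stays bounded as $B\to\infty$.

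We need two lemmas. The first turns bounds on the numbers of selections into a bound on regret.

\begin{lemma}\label{lem:wald}
Let $m_1,\dots,m_K\ge0$ be constants. If, with probability at least $1-1/B$, policy $\mathcal A$ has $N_i\le m_i$ for all $i$, then
\[
\reg(\mathcal A,B)\le\sum_{i\ne\opt}g_im_i+\rho+\frac12\sum_i\nu_i\mu_i^* .
\]
\end{lemma}
\begin{proof}
Let $p_{i,n}=\Prob(N_i\ge n)$, and let all sums run over the pairs $(i,n)$ with $1\le n\le m_i$. Whether $N_i\ge n$ is decided without seeing $(X_{i,n},Y_{i,n})$, so it is independent of that pair. The selections with $n\le m_i$ therefore have expected cost $\sum p_{i,n}c_i$ and expected reward $\sum p_{i,n}\E X_{i,n}$. With probability at least $1-1/B$ they make up the whole run and cost more than $B$. Hence $B\le1+\sum p_{i,n}c_i$, and
\begin{align*}
\reg(\mathcal A,B)&\le\rho B-\sum p_{i,n}\E X_{i,n}\\
&\le\rho+\sum p_{i,n}\bigl(g_i+d_i(n)\bigr).
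\end{align*}
Now use $p_{i,n}\le1$, $g_\opt=0$ and~\eqref{eq:deficit}.
\end{proof}

The second lemma is deterministic. It controls the overshoot of a line fitted across the convergence point.

\begin{lemma}\label{lem:overshoot}
Let $x_j=a(u-j)_+$, where $a\ge0$ and $u$ is an integer, and let $g,\alpha>0$. If
\[
g+\phi_k(x)\le\alpha/\sqrt k\qquad\text{for }k=1,\dots,n,
\]
then $n\le3\alpha^2/g^2$.
\end{lemma}
\begin{proof}
We claim that $\phi_n(x)\ge-\alpha^2/(gn)$. If $u\le1$ or $u\ge n$, then $x$ is affine on $\{1,\dots,n\}$, so $\phi_n(x)=x_n\ge0$. Otherwise take $k=\lfloor u/2\rfloor$. Then $x$ is affine on $\{1,\dots,k\}$, so $\phi_k(x)=a(u-k)$ and
\[
\alpha^2\ge k\bigl(g+a(u-k)\bigr)^2\ge4gak(u-k)\ge gau(u-1).
\]
Lemma~\ref{lem:weights} gives $\phi_n(x)\ge-\frac2n\sum_{j=1}^nx_j=-au(u-1)/n$, and the claim follows.

With $z=\alpha/(g\sqrt n)$, the hypothesis at $k=n$ now yields $1\le z+z^2$. This forces $z^2\ge1/3$.
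\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $c_\opt\ge\eta$. If $\nu_\opt\le243\ln B$, then
\begin{align}
\reg(\mathcal C,B)\le{}&\sum_{i\ne\opt}c_i\Delta_i\,(154N_{0,i}+2\omega+\nu_i)\nonumber\\
&+\rho+\frac12\sum_i\nu_i\mu_i^* .\label{eq:main}
\end{align}
For every $B>1$, the same bound holds with the term $\rho$ replaced by $\rho\exp(\nu_\opt/243)$. In particular, for a fixed instance and window length, $\reg(\mathcal C,B)=O(\log B)$.
\end{theorem}

\textbf{Remark:}
The argument in~\cite{huang} uses $\epsilon_n\le q_i$ for $n\ge N_{0,i}$. Because of the factor $16$ in $\epsilon_n$, this holds only for $n\ge256N_{0,i}$. The factor $154$ is thus smaller than the one that argument requires.

\begin{proof}
If $\nu_\opt>243L$, then \eqref{eq:trivial} bounds the regret by $\rho B<\rho\exp(\nu_\opt/243)$. So assume $\nu_\opt\le243L$. Put
\begin{gather*}
\alpha=27(1+\rho)\sqrt L,\qquad m_\opt=H=\lceil B^2\rceil,\\
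m_i=3\alpha^2/g_i^2+2\omega+\nu_i\quad(i\ne\opt).
\end{gather*}
Since
\[
\frac{1+\rho}{g_i}=\frac{\mu_i^*+c_i}{\Delta_ic_i^2}+\frac1{c_i}\le\frac{3}{8q_i},
\]
we have $3\alpha^2/g_i^2\le154N_{0,i}$. It therefore suffices to prove the conclusion of Lemma~\ref{lem:wald} for these $m_i$.

By~\eqref{eq:trivial} we may assume $\sum_{i\ne\opt}g_im_i<\rho(B-1)$. Each term is at least $3\alpha^2/\rho\ge2187\rho L$, so $2187(K-1)\ln B<B-1$. This forces $B>10^4$ and $K<B$. For $i\neq\opt$ we also have $g_i^2m_i\ge\rho^2$, so $m_i\le(g_im_i/\rho)^2<H$.

\textbf{Step 1: One good event.}
Hoeffding's inequality~\cite{hoeffding} states that for independent $Z_j\in[0,1]$, real weights $w_j$ and $t>0$,
\[
\Prob\Bigl(\Bigl|\sum_jw_j(Z_j-\E Z_j)\Bigr|>t\|w\|\Bigr)\le2e^{-2t^2}.
\]
Apply it with $t=2\sqrt L$ to $\bar\mu$, $\bar c$ and $D$, for every worker $i$ and every block $\{s+1,\dots,s+n\}\subseteq\{1,\dots,H\}$, with $n=2\omega$ in the case of $D$. Each worker has at most $B^4$ blocks, so the total failure probability is at most $6KB^4B^{-8}\le1/B$. Write $\sigma_n=\sqrt{L/n}$, so that $22\sigma_n\le\epsilon_n\le23\sigma_n$. By Lemma~\ref{lem:weights}, outside the failure event every such block satisfies
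\begin{gather}
\bigl|\bar\mu-\mu_i^*+\phi_n\bigl(d_i(s+\cdot)\bigr)\bigr|\le4\sigma_n,\label{eq:mu}\\
|\bar c-c_i|\le2\sigma_n,\label{eq:c}\\
|D-\E D|\le2\sqrt{60L/\omega}<\gamma/2.\label{eq:D}
\end{gather}
We fix such an outcome and show that $N_i\le m_i$ for all $i$.

\textbf{Step 2: The best worker has index at least $\rho$.}
By~\eqref{eq:c} and $B>10^4$, the first $H$ costs of worker $\opt$ sum to at least $\sqrt H\,(\eta\sqrt H-2\sqrt L)>B$. Hence $N_\opt\le H$, and Step~1 covers all of this worker's records. The Cauchy--Schwarz inequality, Lemma~\ref{lem:weights} and~\eqref{eq:deficit} give
\[
\phi_n\bigl(d_\opt(s+\cdot)\bigr)\le\frac{2}{\sqrt n}\sqrt{\frac{\nu_\opt}{3}}\le18\sigma_n .
\]
By~\eqref{eq:mu}, the numerator of the index is then at least $\mu_\opt^*$. By~\eqref{eq:c} and $\eta\le c_\opt$, the denominator is at most $c_\opt$.

\textbf{Step 3: The other workers are dropped.}
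Suppose that worker $i\ne\opt$ is selected while its record is the block $\{s+1,\dots,s+n\}$, where $s+n\le H$.

First, $s+1\le\nu_i+2\omega$. Otherwise the record was reset at selection $s+1$ with both windows on the plateau. There $\E D=0$, and \eqref{eq:D} rules out a reset.

Second, for each $k\le n$ the worker was selected with record $\{s+1,\dots,s+k\}$. By Step~2 its index was then at least $\rho$, so $\bar\mu+\epsilon_k\ge\rho(\bar c-\epsilon_k)$. Together with \eqref{eq:mu} and~\eqref{eq:c}, this gives
\[
g_i+\phi_k\bigl(d_i(s+\cdot)\bigr)\le(27+25\rho)\sigma_k\le\alpha/\sqrt k .
\]
Lemma~\ref{lem:overshoot}, with $a=h_i/\nu_i$ and $u=\nu_i-s$, yields $n\le3\alpha^2/g_i^2$.

The selection thus has number $s+n+1\le m_i<H$. In particular, selection number $H+1$ never occurs, and $N_i\le m_i$. Lemma~\ref{lem:wald} completes the proof.
\end{proof}

\textbf{Remark: The Role of the Detector.}
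For fixed $\omega$, the detection guarantee in \cite[Lemma~3]{huang} cannot hold for large $B$. Indeed, Lemma~\ref{lem:weights} and Cauchy--Schwarz give $|D|\le\sqrt{120}$ for all rewards in $[0,1]$, while $\gamma\to\infty$ as $B\to\infty$. For large budgets the detector never fires.

\section{Counterexamples}\label{sec:examples}

Compared with~\eqref{eq:printed}, Theorem~\ref{thm:main} drops $G$ and halves the last sum. It adds the factor $154$, the exponential term for small budgets, and the hypothesis $c_\opt\ge\eta$. We now show that a correction of each kind is necessary, although we do not claim that $154$ and $243$ are optimal. Throughout, $K=2$, the window length is fixed, and $B$ is a large integer. A worker with constant rewards has $\nu_i=1$ and $D=0$, so its record is never reset.

\subsection{The Leading Constant}

\begin{proposition}
Let all costs equal $1$, and let workers $1$ and $2$ always return $1$ and $1/2$. The right side of~\eqref{eq:printed} is $576L+O(1)$, but $\reg(\mathcal C,B)\ge2304L-1$ for large $B$.
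\end{proposition}
\begin{proof}
Here $\Delta_2=1/2$ and $q_2=1/24$, which gives the first claim. The run has $B+1$ rounds and $R^*(B)=B$, so the regret is $\E N_2/2-1$.

Suppose that $N_2\le4608L$. Then worker $2$ always has $\epsilon_n\ge1/3$, and hence index at least $5/4$. The index of worker $1$ is below $5/4$ once $\epsilon_n<1/9$, so $N_1=O(L)$. For large $B$ this contradicts $N_1+N_2=B+1$.
\end{proof}

\subsection{A Slowly Improving Best Worker}

Let all costs equal $1$, and let worker $2$ always return $1/2$. In instance $I_0$, worker $1$ always returns $0$. In instance $I_\nu$, for $\nu\ge1$, its $n$-th reward is Bernoulli with mean $\min\{n/\nu,1\}$. The next proof is an elementary change of measure in the style of Lai and Robbins~\cite{lai}.

\begin{proposition}
Suppose that a policy, which may know $B$, has regret $O(\log B)$ on $I_0$. Then for each large $B$ there is $\nu=\Theta(\log B)$ such that its regret on $I_\nu$ is at least $\sqrt B/4-\nu-1$.
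\end{proposition}
\begin{proof}
On $I_0$ the regret is $(\E N_1-1)/2$. By Markov's inequality there is a constant $C>0$ such that $\Prob(N_1\le n)\ge1/2$ on $I_0$, where $n=\lceil CL\rceil$. Take $\nu=\lambda n$, with an integer constant $\lambda$ so large that $(1-1/\lambda)^n\ge B^{-1/2}$ for large $B$.

Run the policy on $I_0$ and $I_\nu$ with the same internal randomness. Independently of that randomness, the first $n$ rewards of worker $1$ in $I_\nu$ are all zero with probability at least $(1-1/\lambda)^n$. So with probability at least $B^{-1/2}/2$ the two runs coincide and earn at most $(B+1)/2$. No run earns more than $B+1$, so the expected reward on $I_\nu$ is at most $B+1-\sqrt B/4$. Finally, $R^*(B)\ge B-\nu$ on $I_\nu$.
\end{proof}

The right side of~\eqref{eq:printed} is $O(\log B)$ both on $I_0$ and on these instances $I_\nu$. Hence no policy satisfies~\eqref{eq:printed} on all instances, even if that side is multiplied by an arbitrary constant. Since $\sqrt B=e^{\Omega(\nu)}$, an additive correction depending on $\nu_\opt$ cannot be subexponential.

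\subsection{The Cost Floor}

\begin{proposition}
Let worker $1$ always return reward $1/2$ at cost $\eta/4$, and let worker $2$ always return reward $1$ at cost $\eta$. Then $\reg(\mathcal C,B)\ge B/\eta-O(\log B)$.
\end{proposition}
\begin{proof}
Both indices always have denominator $\eta$. Worker $1$ can have the largest index only while its padding satisfies $\epsilon_n>1/2$, so $N_1\le2048L+1$. The total reward is therefore at most $B/\eta+O(L)$. Using worker $1$ alone shows that $R^*(B)\ge2B/\eta-1$.
\end{proof}

\section{Conclusion}

CATI-UCB has logarithmic regret whenever the best worker's mean cost is at least the cost floor. The proof consists of one concentration event, a truncated expectation identity, and an elementary bound on the overshoot of a fitted line. The resulting inequality has the form stated by Huang, Liu and Xu, up to three necessary corrections, and it does not depend on the convergence points ever being detected.

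\end{document}
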